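# Restarted cyclic methods with fixed storage for systems of pseudomonotone equilibrium problems without weak continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the common solution, nearest to a given point, of a solvable system of equilibrium problems in a real Hilbert space. Each bifunction is pseudomonotone on its feasible set, and convex and subdifferentiable in its second variable. In addition, it is either Lipschitz-type continuous or norm upper semicontinuous in its first variable. No weak continuity, demiclosedness or interior point is assumed. The method is a cyclic procedure that stores a fixed number of vectors and is restarted with decreasing tolerances. We prove that its outputs converge strongly, for any number of problems. A modified form treats countable systems and reveals, in the limit, whether a common solution exists.

**Mathematics Subject Classification** 65J15 · 47H05 · 47J25 · 90C33

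## 1 Introduction

Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space $H$, and let $f_i:H\times H\to\mathbb R$ satisfy $f_i(x,x)=0$ on $C_i$. We seek $x^*\in\bigcap_iC_i$ with

$$f_i(x^*,y)\ge0\qquad\forall y\in C_i,\quad i=1,\dots,N.\tag{1}$$

Write $E_i=EP(f_i,C_i)$ for the solution set of the $i$th problem and $F=\bigcap_iE_i$. The choices $f_i=0$, $f_i(x,y)=\langle x-S_ix,y-x\rangle$ and $f_i(x,y)=\langle A_ix,y-x\rangle$ give convex feasibility problems, common fixed point problems and systems of variational inequalities.

Combettes and Hirstoaga [6] solved monotone systems by means of resolvents. For pseudomonotone bifunctions, resolvents are usually replaced by the strongly convex programs of the extragradient method [18]. Hieu [13] combined these programs with the half-space construction of Censor, Gibali and Reich [4] and the hybrid step of Haugazeau [11]. His cyclic method stores a fixed number of vectors. By [13, Theorem 3.5], it converges strongly to $P_Fx_0$ if $F\neq\emptyset$ and four conditions hold: pseudomonotonicity (A1), Lipschitz-type continuity (A2), joint weak continuity (A3), and convexity and subdifferentiability in the second variable (A4).

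Condition (A3) is severe: in infinite dimensions it fails even for $\langle x,y-x\rangle$. Later work avoids (A2) by line searches [15] and uses milder forms of (A3). For operators, these include sequential weak continuity [20] and weak lower semicontinuity of $\|A(\cdot)\|$ [21]. General hybrid schemes, including recent stochastic ones, rely on demiclosedness [1,17]. All these conditions serve to show that weak limits of approximate solutions are solutions. Under (A1), (A2) and (A4) alone, that statement is false (Example 4.1).

Shrinking projection methods [7,8,19] obtain norm convergence by retaining every cut, so their storage grows without bound. For a single nonmonotone problem, Dinh et al. [9] dispense with joint weak continuity and project onto the feasible set cut by a selected half-space. In a separable space with continuous data, one could also sample the feasibility reformulation in [14] along a dense sequence, but this is an exhaustive search.

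We show that systems can be solved with fixed storage, using convex programs of the kind used in [13], and with no continuity assumption in the weak topology. Assuming (A1), (A4) and $F\ne\emptyset$, we obtain strong convergence to $P_Fx_0$ when each bifunction satisfies **one** of the following:

- condition (A2), so that (A3) is simply deleted;
- norm upper semicontinuity in the first variable, so that neither (A2) nor (A3) is needed.

The number of problems is arbitrary, the sets $C_i$ may have empty interior, and $f_i$ need be pseudomonotone only on $C_i$. The algorithm differs from that of [13], and the convergent sequence consists of the outputs of successive runs.

The proof rests on two observations. First, if each visit to a subproblem is anchored at the point where the visit begins, then solutions of the dual problem on balls force its result to converge in norm as the tolerance decreases. This controls any fixed number of initial visits of a run. Second, a run carries a nondecreasing lower bound for $\operatorname{dist}(x_0,F)^2$ which also bounds its error, so later visits cannot undo that progress.

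Section 2 contains the auxiliary results, Sect. 3 the algorithms and their analysis, and Sect. 4 two examples.

## 2 Preliminaries

Let $C\subset H$ be nonempty, closed and convex. We write $P_C$ for the metric projection, $N_C$ for the normal cone and $B(x,r)$ for a closed ball. For $f:H\times H\to\mathbb R$, consider the following conditions.

- **(A1)** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$.
- **(A2)** There are $c_1,c_2>0$ such that $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.
- **(A3′)** For each $y\in H$, the function $f(\cdot,y)$ is upper semicontinuous on $C$ in the norm topology.
- **(A4)** For each $x\in H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $H$.

Condition (A3) of [13], weak continuity on $H\times H$, implies (A3′). **Conditions (A1) and (A4) are assumed throughout.**

We use standard convex analysis [2]. In particular, a finite lower semicontinuous convex function on $H$ is continuous, so $f(x,\cdot)$ is continuous. For a nonempty closed convex set $K$ and $\mu>0$, put

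$$\Pi_K^\mu(s,x)=\operatorname{argmin}\{\mu f(s,y)+\tfrac12\|y-x\|^2:\ y\in K\}.$$

A point $y\in K$ equals $\Pi^\mu_K(s,x)$ if and only if $x-\mu w-y\in N_K(y)$ for some $w\in\partial f(s,\cdot)(y)$. In that case

$$\|p-y\|^2\le\|p-x\|^2-\|x-y\|^2+2\mu\big(f(s,p)-f(s,y)\big)\qquad\forall p\in K.\tag{2}$$

**Lemma 2.1** *Let $y_\mu=\Pi_C^\mu(x,x)$ and $g\in\partial f(x,\cdot)(P_Cx)$. Then*

$$\|x-y_{2\mu}\|\le2\|x-y_\mu\|,\qquad\|y_\mu-P_Cx\|\le\mu\|g\|.$$

*Proof* Let $\psi$ be the sum of $f(x,\cdot)$ and the indicator function of $C$. Put $a=x-y_\mu$ and $b=x-y_{2\mu}$. Monotonicity of $\partial\psi$ gives $\langle2a-b,b-a\rangle\ge0$. Hence $2\|a\|^2+\|b\|^2\le3\|a\|\|b\|$, which implies $\|b\|\le2\|a\|$. For the second inequality, the proximal mapping of $\mu\psi$ is nonexpansive and sends $x$ to $y_\mu$ and $x+\mu g$ to $P_Cx$. □

The next estimate is that of [13, Lemma 3.3], written for an arbitrary feasible point.

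**Lemma 2.2** *Assume (A2). Let $y=\Pi_C^\mu(x,x)$, choose $w\in\partial f(x,\cdot)(y)$ with $x-\mu w-y\in N_C(y)$, and set*

$$T=\{q\in H:\langle x-\mu w-y,q-y\rangle\le0\},\qquad z=\Pi_T^\mu(y,x).\tag{3}$$

*Then, for all $p\in C$,*

$$\|p-z\|^2\le\|p-x\|^2-(1-2\mu c_1)\|x-y\|^2-(1-2\mu c_2)\|y-z\|^2+2\mu f(y,p).$$

*Proof* We have $C\subset T$ and $y=\Pi_T^\mu(x,x)$. Two applications of (2) on $T$ give

$$\|z-y\|^2\le\|z-x\|^2-\|x-y\|^2+2\mu\big(f(x,z)-f(x,y)\big),$$
$$\|p-z\|^2\le\|p-x\|^2-\|x-z\|^2+2\mu\big(f(y,p)-f(y,z)\big).$$

Add these and apply (A2). □

The following existence result is classical; compare [3]. It needs no continuity in the first variable.

**Lemma 2.3** *If $K\subset C$ is nonempty, bounded, closed and convex, there is $w\in K$ with $f(y,w)\le0$ for all $y\in K$.*

*Proof* The sets $L(y)=\{w\in K:f(y,w)\le0\}$, $y\in K$, are weakly compact. By Fan's lemma [10], they have a common point provided that $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_jL(y_j)$ for every finite subset of $K$. Suppose that a convex combination $w=\sum_jt_jy_j$ lies in no $L(y_j)$. Then (A1) gives $f(w,y_j)<0$ for all $j$. Thus $0=f(w,w)\le\sum_jt_jf(w,y_j)<0$, a contradiction. □

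Fix an anchor $a\in H$. We call a pair $(u,D)\in H\times[0,\infty)$ *$a$-valid for $p$* if

$$\|p-u\|^2+D\le\|p-a\|^2.\tag{4}$$

Put $s=\|u-a\|^2$. Let $t=1$ if $s\le D$, and $t=(s+D)/(2s)$ otherwise. Define

$$R_a(u,D)=\big(a+t(u-a),\ D+(1-t)^2s\big).$$

For $s>D$, the first component is the projection of $a$ onto the half-space of points $p$ satisfying (4). Thus $R_a$ is a variant of Haugazeau's step in which the cuts are added into one. It can also be viewed as a Halpern step with an adaptive coefficient; see [12] for another such rule.

**Lemma 2.4** *Let $(u',D')=R_a(u,D)$.*

(i) *$\|u'-a\|^2\le D'=D+\|u'-u\|^2$.*

(ii) *If $(u,D)$ is $a$-valid for $p$, then so is $(u',D')$.*

(iii) *The mapping $(a,u,D)\mapsto R_a(u,D)$ is norm continuous.*

*Proof* Claims (i) and (ii) are clear if $s\le D$. Otherwise $D=(2t-1)s$, so $D'=t^2s=\|u'-a\|^2$. Inequality (4) then reads $\langle p-a,u-a\rangle\ge ts$. Multiplying by $2t$ gives $2\langle p-a,u'-a\rangle\ge\|u'-a\|^2+D'$, which is (ii). Finally, $t$ is continuous where $u\ne a$, and $t\in[\frac12,1]$ everywhere. This proves (iii). □

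## 3 Main results

We assume that every pair $(f_i,C_i)$ satisfies (A1), (A4), and at least one of (A2) and (A3′). To each pair $(f,C)$ we assign one of two tests. Given $x\in H$ and a tolerance $h\in(0,1]$, a test either *accepts* $x$, or *rejects* it and returns a point $v$.

**Test A** (under (A2)). Fix $0<\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$, independently of $x$ and $h$, and write $y_\mu=\Pi_C^\mu(x,x)$.

1. If $\|x-y_\lambda\|\le h$, accept $x$.
2. Otherwise, if $\|x-P_Cx\|\ge h/2$, return $v=P_Cx$.
3. Otherwise, take the first $\mu$ among $\lambda/2,\lambda/4,\dots$ with $\|x-y_\mu\|\le h$, and return the point $v=z$ given by (3).

The search for $\mu$ is finite by Lemma 2.1.

**Test B** (under (A3′)). Put $z_0=P_Cx$. As long as $\|z_j-x\|<h$ and $j<h^{-2}$, compute

$$z_{j+1}=\Pi_C^{h^2}(z_j,z_j),\qquad\varepsilon_j=-2h^2f(z_j,z_{j+1})-\|z_{j+1}-z_j\|^2.$$

Let $z_J$ be the last point obtained. If $\|z_J-x\|\ge h$ and $\sum_{j<J}\varepsilon_j\le h^2/4$, return $v=(x+z_J)/2$. Otherwise accept $x$.

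Test A is the subgradient extragradient step of [13], shortened so that $y_\mu$ stays near $x$. Test B needs no constants of the problem. The use of an auxiliary iteration to separate a point from the solution set is familiar from combined relaxation methods [16].

**Algorithm 3.1** (Cyclic method with local anchors)

**Initialization.** Choose $x_0\in H$ and $h\in(0,1]$. Set $(x,D)=(x_0,0)$.

**Step 1.** For $i=1,\dots,N$, *visit* problem $i$ as follows.

- (a) Set $(u,\delta)=(x,0)$.
- (b) While the test of problem $i$ rejects $u$ and returns $v$, replace $(u,\delta)$ by $R_x(v,\delta+h^2/8)$.
- (c) Replace $(x,D)$ by $R_{x_0}(u,D+\delta)$.

**Step 2.** If Step 1 produced no rejection, stop and output $(x(h),D(h))=(x,D)$. Otherwise repeat Step 1.

**Remark 3.2** The algorithm stores $x_0$, $x$, $u$ and the few work vectors of one test, whatever the values of $N$ and $h$. The restarted method is the sequence $x_n=x(2^{-n})$, $n\ge1$, where every run begins at $(x_0,0)$.

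For a pair $(f,C)$, put $E=EP(f,C)$ and

$$M(x,h)=\{p\in C:\ f(y,p)\le0\ \ \forall y\in C\cap B(x,h)\}.$$

By (A1), $E\subset M(x,h)$ for all $x$ and $h$.

**Lemma 3.3** *Each test, under its stated condition, has the following properties.*

(i) *If it rejects $x$, then $\|p-v\|^2+h^2/8\le\|p-x\|^2$ for all $p\in M(x,h)$.*

(ii) *If it accepts $x$, then $\operatorname{dist}(x,C)\le h$.*

(iii) *If it accepts $x_k$ with tolerance $h_k$, where $h_k\to0$ and $x_k\to x$ in norm, then $x\in E$.*

*Moreover, $E$ is closed and convex.*

*Proof* **Test A.** Property (ii) is immediate. If $v$ is returned in case 2, then (i) follows from the projection inequality. In case 3 we have $\|x-y_{2\mu}\|>h$, so $\|x-y_\mu\|>h/2$ by Lemma 2.1. Also $1-2\mu c_1\ge\frac12$, $1-2\mu c_2\ge0$, and $f(y_\mu,p)\le0$ for $p\in M(x,h)$. Lemma 2.2 now gives (i).

For (iii), let $y_k=\Pi_C^\lambda(x_k,x_k)$. Then $y_k\to x$, so $x\in C$. Put $q_k=2x-y_k$. Convexity, $f(y_k,y_k)=0$ and (A2) give

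$$2f(y_k,x)\le f(y_k,q_k)\le f(y_k,x)+f(x,q_k)+(c_1+c_2)\|x-y_k\|^2.$$

Since $f(x,q_k)\to0$, it follows that $\limsup_kf(y_k,x)\le0$.

Let $p\in C$. By (2), $\liminf_k\big(f(x_k,p)-f(x_k,y_k)\big)\ge0$. Two applications of (A2) give

$$f(x_k,p)-f(x_k,y_k)\le f(y_k,x)+f(x,p)+2c_2\|x-p\|^2+o(1).$$

Hence $f(x,p)\ge-2c_2\|x-p\|^2$ for all $p\in C$. Apply this to $x+t(p-x)$, $0<t\le1$, and use convexity to obtain $f(x,p)\ge-2c_2t\|x-p\|^2$. Letting $t\downarrow0$ proves $x\in E$.

**Test B.** If $\operatorname{dist}(x,C)\ge h$, then $J=0$ and $x$ is rejected. This proves (ii). By (2),

$$\|p-z_{j+1}\|^2\le\|p-z_j\|^2+2h^2f(z_j,p)+\varepsilon_j\qquad\forall p\in C,\tag{5}$$

and $\|p-z_0\|\le\|p-x\|$. The points $z_j$, $j<J$, lie in $C\cap B(x,h)$. Thus, upon rejection, every $p\in M(x,h)$ satisfies $\|p-z_J\|^2\le\|p-x\|^2+h^2/4$. Consequently

$$\|p-v\|^2=\tfrac12\|p-x\|^2+\tfrac12\|p-z_J\|^2-\tfrac14\|x-z_J\|^2\le\|p-x\|^2-h^2/8.$$

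For (iii), note that $x\in C$ by (ii), and suppose that $f(x,p)<-\eta<0$ for some $p\in C$. Denote the points of the $k$th test by $z_j^k$, $j\le J_k$. Acceptance implies $J_k\ge1$. The set

$$Z=\{x\}\cup\{z_j^k:\ k\ge1,\ j<J_k\}\subset C$$

is compact, since the $k$th test contributes finitely many points, all within $h_k$ of $x_k$. By (A3′), the lower semicontinuous convex function $\sup_{z\in Z}f(z,\cdot)$ is finite on $H$. It is therefore bounded above by some $b>0$ on some ball $B(x,2r)$, $r>0$.

Let $z\in Z\cap B(x,r)$ and $y\ne z$. The point $z$ lies between $y$ and $z-r(y-z)/\|y-z\|$, and $f(z,z)=0$. Convexity gives

$$f(z,y)\ge-G\|y-z\|,\qquad G=b/r.$$

Take $k$ large and drop it from $h_k$, $J_k$ and $z_j^k$. For $j<J$, the last inequality gives $\varepsilon_j\le h^4G^2$, and (A3′) gives $f(z_j,p)\le-\eta$. Inequality (5) with $z_j$ in place of $p$ shows that $\|z_{j+1}-z_j\|\le h^2G$. Hence $\|z_J-x_k\|\le2h$. Summing (5) and using $h^2G^2\le\eta$, we obtain

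$$Jh^2\eta\le\|p-x_k\|^2-\|p-z_J\|^2\le4h\|p-x_k\|.$$

So $J=O(1/h)$. For large $k$ we thus have $J<h^{-2}$, which forces $\|z_J-x_k\|\ge h$, and also $\sum_{j<J}\varepsilon_j\le Jh^4G^2\le h^2/4$. Then $x_k$ is rejected, a contradiction.

**The set $E$.** It is contained in the closed convex set $M=\{p\in C:f(y,p)\le0\ \forall y\in C\}$. By (i) with $p=x$, a point $x\in M$ is accepted with every tolerance, so it lies in $E$ by (iii). Hence $E=M$. □

The next lemma supplies the norm convergence required in Lemma 3.3(iii).

**Lemma 3.4** *Consider a sequence of executions of parts (a) and (b) for one pair $(f,C)$, started at points $a_m\to a$ with tolerances $h_m\to0$. Suppose that they end by acceptance at $(u_m,\delta_m)$ and that $\{\delta_m\}$ is bounded. Then $E\neq\emptyset$,*

$$u_m\to P_Ea\quad\text{and}\quad\delta_m\to\operatorname{dist}(a,E)^2.$$

*Proof* It suffices to prove this along every subsequence on which $\rho_m=\sqrt{\delta_m}$ converges, say to $\rho$. During an execution, $\delta$ does not decrease. By Lemma 2.4(i), every point tested in the $m$th execution, including $u_m$, therefore lies in $B(a_m,\rho_m)$.

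Fix $r>\rho$. For large $m$,

$$B(a_m,\rho_m+h_m)\subset B(a,r).\tag{6}$$

Since $u_m$ is accepted, Lemma 3.3(ii) shows that $K=C\cap B(a,r)$ is nonempty. Let $w\in K$ be given by Lemma 2.3. By (6), $w\in M(u,h_m)$ for every point $u$ tested in the $m$th execution.

The initial pair $(a_m,0)$ is $a_m$-valid for $w$, and Lemmas 3.3(i) and 2.4(ii) preserve validity at each rejection. Hence $\|w-u_m\|^2\le\|w-a_m\|^2-\rho_m^2$ for large $m$. Since $w$ does not depend on $m$,

$$\limsup_{m,n\to\infty}\|u_m-u_n\|\le2\sqrt{r^2-\rho^2}.$$

Letting $r\downarrow\rho$ shows that $\{u_m\}$ is a Cauchy sequence. Its limit $\bar u$ belongs to $E$ by Lemma 3.3(iii), and $\|\bar u-a\|\le\rho$.

The pairs $(u_m,\delta_m)$ are also $a_m$-valid for every point of $E$, so $\rho\le\operatorname{dist}(a,E)$. Therefore $\bar u=P_Ea$ and $\rho=\operatorname{dist}(a,E)$. □

For later use, the next lemma covers two orders of visits $i_0,i_1,\dots$. In the *cyclic* order, every sweep is $1,\dots,N$. In the *triangular* order, used for countable systems, the $s$th sweep is $1,\dots,s$.

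**Lemma 3.5** *Fix one of these orders. Consider runs with starting points $x_0^m\to x_0$ and tolerances $h_m\to0$, and let $(x_k^m,D_k^m)$ be the pair $(x,D)$ after $k$ visits. Suppose there is $D^*<\infty$ such that, for every $k$, the first $k$ visits take place and end by acceptance for all large $m$, and $\limsup_mD_k^m\le D^*$. Then $F\ne\emptyset$ and $D^*\ge\operatorname{dist}(x_0,F)^2$.*

*Proof* We show by induction on $k$ that $(x_k^m,D_k^m)$ converges in norm to a pair $(\xi_k,\Delta_k)$, beginning with $(\xi_0,\Delta_0)=(x_0,0)$. Suppose this holds for $k$. The final value of $\delta$ in the next visit is at most $D_{k+1}^m$, so Lemma 3.4 applies with $a_m=x_k^m$. Together with Lemma 2.4(iii), it shows that $E_{i_k}\ne\emptyset$ and that the next limit exists and equals

$$(\xi_{k+1},\Delta_{k+1})=R_{x_0}\big(\pi_k,\ \Delta_k+\|\xi_k-\pi_k\|^2\big),\qquad\pi_k=P_{E_{i_k}}\xi_k.$$

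By Lemma 2.4(i),

$$\|\xi_k-x_0\|^2\le\Delta_k\le D^*,\qquad\Delta_{k+1}-\Delta_k=\|\xi_k-\pi_k\|^2+\|\pi_k-\xi_{k+1}\|^2.$$

Hence $\|\xi_k-\pi_k\|\to0$ and $\|\xi_{k+1}-\xi_k\|\to0$.

Let sweep $s$ begin at step $k_s$. For fixed $i$ and large $s$, we have $i_{k_s+i-1}=i$, so $\operatorname{dist}(\xi_{k_s},E_i)\to0$. Since each $E_i$ is closed and convex, any weak cluster point $\xi$ of the bounded sequence $\{\xi_{k_s}\}$ lies in $F$. It satisfies $\|\xi-x_0\|^2\le D^*$. □

**Theorem 3.6** *Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space. Suppose that each $(f_i,C_i)$ satisfies (A1), (A4), and either (A2) or (A3′), and that $F\neq\emptyset$. Put $d=\operatorname{dist}(x_0,F)$.*

(i) *Algorithm 3.1 stops after at most $8d^2/h^2$ rejections and $N(1+8d^2/h^2)$ acceptances. All $N$ tests accept $x(h)$.*

(ii) *The outputs converge strongly to $P_Fx_0$. More precisely,*

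$$\|x(h)-P_Fx_0\|^2\le d^2-D(h)\longrightarrow0\qquad(h\to0),$$

*uniformly for $x_0$ in any norm-compact set.*

*Proof* (i) Let $p=P_Fx_0$. By Lemmas 3.3(i) and 2.4(ii), the pair $(u,\delta)$ is $x$-valid for $p$ throughout each visit. If $(x,D)$ is $x_0$-valid for $p$, then

$$\|p-u\|^2+\delta+D\le\|p-x\|^2+D\le d^2,\tag{7}$$

and the pair produced in part (c) is again $x_0$-valid for $p$. So (7) holds at all times.

Each rejection raises $\delta$ by at least $h^2/8$, and part (c) raises $D$ by at least $\delta$. Thus there are at most $8d^2/h^2$ rejections in total. Every sweep contains exactly $N$ acceptances, and every sweep but the last contains a rejection. Since $\|x-x_0\|^2\le D$, a visit without rejection leaves $(x,D)$ unchanged. Hence all tests accept $x(h)$.

(ii) The inequality is contained in (7). For the uniform limit, it suffices to take $x_0^m\to x_0$ and $h_m\to0$ and to prove that the final values $D^m$ tend to $d^2$. By (7), $D^m\le\operatorname{dist}(x_0^m,F)^2$, and the right side tends to $d^2$.

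Pass to any subsequence with $D^m\to D^*$. Continuing a run after it stops leaves its state unchanged, so we may regard each run as infinite, with $D_k^m\le D^m$ for all $k$. Lemma 3.5 gives $D^*\ge d^2$. Therefore $D^m\to d^2$. □

**Remark 3.7** Suppose that Test A is used for all problems. Then $x(h)$ has proximal residual $\|x-y_\lambda\|\le h$ for each of them. An acceptance costs one convex program. A rejection costs one projection and one program in case 2, and one projection and at most $3+\log_2(2\lambda\|g\|/h)$ programs in case 3, with $g$ as in Lemma 2.1. If the subgradients are bounded on bounded sets, a run therefore solves $O\big((N+\log(1/h))h^{-2}\big)$ programs. Restarting with $h=\frac12,\frac14,\dots$ changes only the constant in this bound. Test B solves at most $\lceil h^{-2}\rceil$ programs per call.

We now allow countably many problems and drop the assumption of solvability. For earlier hybrid methods with these features, see [1,5].

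**Algorithm 3.8** (Modified method for countable systems) Given $x_0\in H$ and an integer $m\ge1$, set $h=1/m$ and $(x,D)=(x_0,0)$. For $s=1,\dots,m$, visit problems $1,\dots,s$ as in Algorithm 3.1, but pass to part (c) as soon as a visit has produced $m^3$ rejections. Output the final pair $(x_m,D_m)$.

**Theorem 3.9** *Let $(f_i,C_i)$, $i\ge1$, each satisfy (A1), (A4), and either (A2) or (A3′), and let $F=\bigcap_{i\ge1}E_i$.*

(i) *If $F\ne\emptyset$, then $x_m\to P_Fx_0$ strongly and $D_m\to\operatorname{dist}(x_0,F)^2$.*

(ii) *If $F=\emptyset$, then $D_m\to\infty$.*

*Proof* Suppose that $D_m\to D^*<\infty$ along a subsequence. An interrupted visit would give $D_m\ge m/8$, so for large $m$ in this subsequence all visits end by acceptance. Lemma 3.5 then gives $F\ne\emptyset$ and $D^*\ge\operatorname{dist}(x_0,F)^2$. This proves (ii).

If $F\ne\emptyset$, then (7) holds whether or not a visit is interrupted, so $\|x_m-P_Fx_0\|^2+D_m\le\operatorname{dist}(x_0,F)^2$. Together with the preceding bound on the cluster points of $\{D_m\}$, this proves (i). □

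Fixed point constraints, which are handled by a second algorithm in [13, Theorem 3.9], now become a special case.

**Corollary 3.10** *In the setting of Theorem 3.6, let $S:H\to H$ be norm continuous with $I-S$ monotone, as is the case when $S$ is nonexpansive. Suppose that $F\cap\operatorname{Fix}S\ne\emptyset$. Add the problem with $C_{N+1}=H$ and $f_{N+1}(x,y)=\langle x-Sx,y-x\rangle$. Then $x(h)\to P_{F\cap\operatorname{Fix}S}\,x_0$ strongly as $h\to0$.*

*Proof* The added pair satisfies (A1), (A3′) and (A4), and its solution set is $\operatorname{Fix}S$. □

The uniformity in Theorem 3.6 also yields the solution selected by viscosity methods. Write $Q_h(a)$ for the point that Algorithm 3.1 outputs when started at $a$.

**Corollary 3.11** *In the setting of Theorem 3.6, let $\Phi:H\to H$ be a contraction with constant $q\in(0,1)$. Put $y_0=x_0$ and $y_{k+1}=Q_h(\Phi y_k)$. Let $K$ be the first $k\ge1$ such that*

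$$k\ge1/h\quad\text{or}\quad\|y_{k+1}-y_k\|>q^k(1+\|y_1-y_0\|).$$

*As $h\to0$, the point $y_K$ converges strongly to the unique fixed point of $P_F\Phi$.*

*Proof* By Theorem 3.6(ii) and induction, $y_k\to\eta_k=(P_F\Phi)^kx_0$ for each $k$. Since $\|\eta_{k+1}-\eta_k\|\le q^k\|\eta_1-\eta_0\|$, we have $K\to\infty$. For $1\le k<K$,

$$\|y_K-y_k\|\le\frac{q^k(1+\|y_1-y_0\|)}{1-q}.$$

Let $h\to0$ and then $k\to\infty$. □

## 4 Examples

Let $H=\ell^2$ with standard basis $\{e_k\}$, and let $C$ be the nonnegative cone, which has empty interior. Put

$$g(x)=\min\Big\{1,\ \inf_k\big(\|x-e_k\|+1/k\big)\Big\}.$$

This function is 1-Lipschitz, with $g(0)=1$ and $g(e_k)\le1/k$. It is positive everywhere, because $\{e_k\}$ has no norm-convergent subsequence.

**Example 4.1** Let $Ax=g(x)P_{B(0,1)}(x-e_1)$ and $f(x,y)=\langle Ax,y-x\rangle$. The operator $A$ is 2-Lipschitz and is the product of a positive function and a monotone operator. Hence (A1), (A2) and (A4) hold, and $EP(f,C)=\{e_1\}$.

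Test A accepts $e_k$ whenever $h\ge\lambda/k$, yet $e_k\rightharpoonup0$ and $0$ is not a solution. Moreover,

$$\lim_kf(e_k,e_1)=0>-1=f(0,e_1),\qquad\lim_k\|Ae_k\|=0<1=\|A0\|.$$

Thus weak upper semicontinuity of $f(\cdot,y)$, weak lower semicontinuity of $\|A(\cdot)\|$ and demiclosedness of the residual all fail.

**Example 4.2** Let $\varphi(x)=\|x-e_1\|$ and $f(x,y)=g(x)\varphi'(x;y-x)$, where $\varphi'$ is the directional derivative. Conditions (A3′) and (A4) hold, and (A1) follows from $\varphi'(x;y-x)\le\varphi(y)-\varphi(x)$. Again $EP(f,C)=\{e_1\}$, and $f(\cdot,e_1)$ is not weakly upper semicontinuous along $\{e_k\}$.

For $x=e_1+te_2$ and $y=e_1-te_2$ with $t>0$,

$$f(x,y)+f(y,x)=-2t\big(g(x)+g(y)\big).$$

Condition (A2) would bound this below by $-4(c_1+c_2)t^2$, which is impossible for small $t$. So both (A2) and (A3) fail. Theorem 3.6 nevertheless applies to the system formed by the two examples.

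## 5 Conclusions

Under (A1), (A4) and solvability, either Lipschitz-type continuity or norm upper semicontinuity in the first variable suffices to approximate the nearest common solution of (1) in norm with fixed storage. The same holds for countable systems. The result uses local anchors and restarts, and it makes no assertion about the unmodified iteration of [13] without (A3). The work in each run is bounded explicitly, but we do not obtain a rate for $\|x(h)-P_Fx_0\|$.
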